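\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\mrd}{\mathrm{d}}
\newcommand{\ind}{\bm 1}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Av}{\mathsf{M}}
\newcommand{\Sh}{\mathsf{R}}
\newcommand{\vh}{\hat v_{\alpha,n}}

\begin{document}
\title{Nearly first-order estimation of conditional value at risk sensitivity using randomized quasi-Monte Carlo}
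\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Derivatives of conditional value at risk (CVaR) are needed in capital allocation and risk-averse optimization. For the infinitesimal perturbation analysis estimator based on $n$ randomized quasi-Monte Carlo (RQMC) points in dimension $d$, He proved a mean error of $O(n^{-1/2-1/(4d-2)+\epsilon})$. We show that, for smooth losses, reweighting the same $n$ observations gives an error of $O(n^{-1+\epsilon})$ in every dimension, in every $L^p$ norm with $p<\infty$ and with probability one. No monotonicity of the loss is needed. The rate holds at every confidence level for polynomial losses and for long portfolios of European options, which cover all of He's examples. For a general smooth loss of moderate growth, it holds whenever the value at risk avoids a set of Hausdorff dimension zero. We also prove that the optimal exponent under He's conditions alone is $1/2+1/(2d)$, that smoothness does not raise the exponent of the original estimator, and that the exponent $1$ is optimal for uniformly distributed sample points.
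\end{abstract}

\section{Introduction}

Value at risk (VaR) is a quantile of the loss of a portfolio, and conditional VaR (CVaR) is the mean loss beyond that quantile. When the loss depends on a parameter, the derivative of CVaR in this parameter is called a CVaR sensitivity. Such derivatives give the Euler allocation of risk capital and the search directions in CVaR minimization. They rarely have closed forms and are usually estimated by simulation.

Following the work of \cite{scaillet} on linear portfolios, \cite{hongliu} introduced an infinitesimal perturbation analysis (IPA) estimator and showed that it converges at the rate $n^{-1/2}$ under Monte Carlo sampling. \cite{he2022} studied this estimator under randomized quasi-Monte Carlo (RQMC) sampling. The main result there (Theorem 3.13; we use the numbering of the arXiv version) is a mean error of $O(n^{-1/2-1/(4d-2)+\epsilon})$ for scrambled nets in dimension $d$. It rests on the bounds of \cite{hewang2015} and \cite{he2018} for discontinuous integrands. \citet[Lemma 15]{liu} later sharpened those bounds for scrambled Sobol' points. Inserting Liu's lemma into He's proof gives the exponent $1/2+1/(2d)$, which is the best we know from the literature for an estimator that uses only the simulated losses and their derivatives. This exponent still tends to $1/2$ as $d$ grows.

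There are two common ways to remove a discontinuity. Preintegration integrates out one input variable and can restore a nearly first-order rate for option prices and distribution functions \citep{griewank,he2019,gks2023}. It requires a conditional expectation at every sample point, and it generally fails to smooth the integrand unless the model is monotone in that variable \citep{gks2021}. The other way replaces the indicator by a smooth step of width $h$, which needs only the simulation output. \cite{benabdellah} analyzed RQMC with such kernel smoothing for density estimation. With second-order kernels, their Koksma--Hlawka bound beats the Monte Carlo rate only for $d<3$.

We follow the second way, and meet two obstacles. First, the variation of the smoothed integrand grows like a power of $1/h$ that depends on $d$. We must therefore make the bias $O(1/n)$ with a bandwidth that decreases like an arbitrarily small power of $n$. A kernel of high order does this if the law of the loss is smooth near the VaR, but a smooth loss need not have a smooth law. Second, bias reduction uses negative weights. The smoothed distribution function is then not monotone, and yet it must be inverted stably to locate the VaR. We overcome both obstacles by one-sided smoothing and Richardson extrapolation over all rational powers of the bandwidth. The results are as follows.
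\begin{itemize}
\item We construct one estimator, independent of $\epsilon$, with error $O(n^{-1+\epsilon})$ for every $\epsilon>0$ (Theorem~\ref{thm:main}). It uses the same observations as the IPA estimator and $O(n(\log n)^2)$ further operations. The theorem allows the VaR to be a critical value of the loss, where the density may be infinite and the tail region may have a singular boundary.
\item We show that both an additional assumption and a change of estimator are needed (Theorem~\ref{thm:lower}). Under He's conditions no algorithm has a worst-case exponent above $1/2+1/(2d)$, and the IPA estimator attains this exponent in root mean square (Theorem~\ref{thm:plain}). There is a fixed smooth model on which the IPA estimator does no better, while the new estimator has error $O(n^{-1+\epsilon})$.
\end{itemize}

Several of our tools are borrowed. Combining bandwidths to cancel bias goes back at least to \cite{schucany}, and \cite{giles} used high-order smoothing of indicators in multilevel Monte Carlo. Our bandwidth is selected by the method of \cite{lepski}. Expansions of level-set integrals in rational powers and logarithms are classical \citep{jeanquartier}. We derive the version we need from the Bernstein--Sato equation, which \cite{tkachov} used in another way to prepare singular integrals for numerical evaluation. Our estimator does not require knowledge of that equation.

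Section~\ref{sec:background} recalls the IPA estimator. Section~\ref{sec:main} defines the new estimator and gives the error bounds. Section~\ref{sec:examples} checks the assumptions for option portfolios and the delta-gamma approximation, and Section~\ref{sec:concl} concludes. Two proofs are placed in the Appendix.

\section{Background and Simulation-based Estimation}\label{sec:background}

Let $L(\theta)$ be an integrable random loss, with $\theta$ in an open interval $\Theta$. For $\alpha\in(0,1)$, its VaR and CVaR are
\[
v_\alpha(\theta)=\inf\{y:\Prob(L(\theta)\le y)\ge\alpha\},\qquad
c_\alpha(\theta)=v_\alpha(\theta)+\frac{\E[(L(\theta)-v_\alpha(\theta))^+]}{1-\alpha}.
\]
We fix $\theta$ and write $L=L(\theta)$, $L'=\mrd L(\theta)/\mrd\theta$ and $v_\alpha=v_\alpha(\theta)$.

\begin{assumption}\label{as:basic}
The derivative $L'$ exists with probability 1 (w.p.1), and $\Prob(L=v_\alpha)=0$. For some integrable $K$, we have $|L(\theta_2)-L(\theta_1)|\le K|\theta_2-\theta_1|$ on $\Theta$.
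\end{assumption}

\cite{hongliu} proved the next formula assuming also that $v_\alpha(\theta)$ is differentiable. We do not wish to assume this at critical values, so we include the usual envelope argument.

\begin{lemma}
Under Assumption~\ref{as:basic}, $c'_\alpha(\theta)=\mu:=\E[L'\ind\{L>v_\alpha\}]/(1-\alpha)$.
\end{lemma}
\begin{proof}
Recall that $(1-\alpha)c_\alpha(\theta)$ is the maximum of $\E[\xi L]$ over $0\le\xi\le1$ with $\E[\xi]=1-\alpha$. It is attained at $\xi_0=\ind\{L>v_\alpha\}$. Let $\xi_\delta$ be a maximizer at $\theta+\delta$, and let $\Delta=L(\theta+\delta)-L$. Optimality gives
\begin{gather*}
\E[\xi_0\Delta]\le(1-\alpha)(c_\alpha(\theta+\delta)-c_\alpha(\theta))\le\E[\xi_\delta\Delta],\\
\E[|L-v_\alpha||\xi_0-\xi_\delta|]=\E[L(\xi_0-\xi_\delta)]\le\E[\Delta(\xi_\delta-\xi_0)]\le|\delta|\E[K].
\end{gather*}
By the second line, $\xi_\delta\to\xi_0$ in probability as $\delta\to0$. Divide the first line by $\delta$ and use dominated convergence.
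\end{proof}

Given observations $(L_i,L_i')$, $i=1,\dots,n$, let $\hat F_n$ be the empirical distribution function of the $L_i$, and let $\vh=\inf\{y:\hat F_n(y)\ge\alpha\}$. The IPA estimator is
\begin{equation}\label{eq:ipa}
\hat\mu_n=\frac1{n(1-\alpha)}\sum_{i=1}^nL_i'\ind\{L_i>\vh\}.
\end{equation}
We write $\tilde\mu_n$ for the same expression with $v_\alpha$ in place of $\vh$.

\section{RQMC-based Estimation of CVaR Sensitivity}\label{sec:main}

As in \cite{he2022}, let $L=g_\theta(\bm u)$ and $L'=g'_\theta(\bm u)$ with $\bm u$ uniform on $(0,1)^d$. The observations are the values of these functions at RQMC points $\bm u_1,\dots,\bm u_n$. Below, $\|\cdot\|_p$ is the $L^p$ norm, and $c,C$ are positive constants that do not depend on $n$. The symbol $n^{o(1)}$ in an upper bound denotes a deterministic factor that is $O(n^\epsilon)$ for every $\epsilon>0$.

\subsection{QMC and RQMC theory}

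Let $I(f)$ be the integral of $f$ over $(0,1)^d$, and let $\hat I_n(f)=n^{-1}\sum_if(\bm u_i)$. If $f$ is smooth with compact support in $(0,1)^d$, the Koksma--Hlawka inequality \citep{nied} reads
\begin{equation}\label{eq:kh}
|\hat I_n(f)-I(f)|\le D_n^*\int_{(0,1)^d}|\partial_1\cdots\partial_df|\,\mrd\bm u,
\end{equation}
where $D_n^*$ is the star discrepancy of the points. The main theorem needs only the following properties of the points.

\begin{assumption}\label{as:points}
Each $\bm u_i$ is uniform on $(0,1)^d$, and $D_n^*\le Cn^{-1}(\ln n)^d$ w.p.1, where $n\ge2$.
\end{assumption}

A $(t,m,d)$-net in base $b$ has $n=b^m$ points, with exactly $b^t$ of them in each product of $b$-adic intervals of volume $b^{t-m}$. We keep $b$ and $t$ fixed. Nets, and the first $n$ points of a $(t,d)$-sequence, satisfy Assumption~\ref{as:points} after the nested uniform scrambling of \cite{owen1995}, or after the linear scrambling of \cite{matousek} with a digital shift. By a \emph{scrambled net} we mean the first randomization.

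Let $M_k$ average a function of one variable over the $b$-adic intervals of length $b^{-k}$, and let $M_{-1}=0$. For $\bm\ell\in\{0,1,\dots\}^d$, the operators $\Delta_{\bm\ell}=\bigotimes_j(M_{\ell_j}-M_{\ell_j-1})$ are mutually orthogonal projections.

\begin{proposition}[\citealp{owen1997,owen1998}]\label{prop:owen}
For a scrambled $(t,m,d)$-net in base $b$ and $f\in L^2$,
\[
\Var(\hat I_n(f))=\frac1n\sum_{\bm\ell\ne\bm0}\Gamma_{\bm\ell}\|\Delta_{\bm\ell}f\|_2^2.
\]
The coefficients $\Gamma_{\bm\ell}$ do not depend on $f$, lie between $0$ and $b^t((b+1)/(b-1))^d$, and vanish if $\sum_j\ell_j\le m-t$.
\end{proposition}

Put $\rho=b^{-\lfloor(m-t)/d\rfloor}\asymp n^{-1/d}$, and let $\Av$ average over the $b$-adic cubes of side $\rho$. Proposition~\ref{prop:owen} implies
\begin{equation}\label{eq:var}
\Var(\hat I_n(f))\le Cn^{-1}\|f-\Av f\|_2^2.
\end{equation}

\subsection{The IPA estimator}

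We first record what \eqref{eq:ipa} achieves. The exponent is the one suggested by \cite{liu}, and we give a short direct proof.

\begin{assumption}\label{as:rough}
\begin{enumerate}
\item[(a)] If one coordinate is uniform on a subinterval of $(0,1)$ and the others are fixed, then $g_\theta(\bm u)$ has a continuous distribution.
\item[(b)] The set $\Omega=\{g_\theta>v_\alpha\}$ has finite perimeter in $(0,1)^d$.
\item[(c)] The function $g'_\theta$ is locally Lipschitz. With $\bar u_j=\min(u_j,1-u_j)$, for every $A>0$ we have $|g'_\theta|+\sum_j\bar u_j|\partial_jg'_\theta|\le C_A\prod_j\bar u_j^{-A}$ almost everywhere.
\end{enumerate}
\end{assumption}

The hypotheses of \citet[Theorem 3.13]{he2022} imply these conditions. Part (a) is Assumption 3.8 there. Part (b) follows from the finite Minkowski content of $\partial\Omega$ by mollifying $\ind_\Omega$. Part (c) keeps only the derivatives of order at most one in the boundary growth condition.

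\begin{theorem}[IPA estimator]\label{thm:plain}
Suppose that Assumptions~\ref{as:basic} and \ref{as:rough} hold and that a scrambled $(t,m,d)$-net is used. Then $\|\hat\mu_n-c'_\alpha(\theta)\|_2=O(n^{-1/2-1/(2d)+\epsilon})$ for every $\epsilon>0$.
\end{theorem}
\begin{proof}
The Poincar\'e inequality for functions of bounded variation, applied on each cube, gives $\|\ind_\Omega-\Av\ind_\Omega\|_1\le C\rho$. Hence $\Var(\hat F_n(v_\alpha))=O(n^{-1-1/d})$ by \eqref{eq:var}.

Write $g'=g'_\theta$, which lies in every $L^p$ with $p<\infty$. The cubes touching the boundary have total volume at most $2d\rho$, so by H\"older's inequality they contribute $O(\rho^{1-\epsilon})$ to $\|g'-\Av g'\|_2^2$. By the Poincar\'e inequality, the other cubes contribute at most $C\rho^2\int_{[\rho,1-\rho]^d}|\nabla g'|^2=O(\rho^{1-\epsilon})$. Using H\"older's inequality again,
\[
\|g'\ind_\Omega-(\Av g')(\Av\ind_\Omega)\|_2\le\|g'(\ind_\Omega-\Av\ind_\Omega)\|_2+\|g'-\Av g'\|_2=O(\rho^{(1-\epsilon)/2}).
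\]
Since $\Av$ is an orthogonal projection, \eqref{eq:var} gives $\|\tilde\mu_n-\mu\|_2^2=O(n^{-1-1/d+\epsilon})$.

Under (a), Lemma 3.9 of \cite{he2022} states that $|\hat F_n(\vh)-\hat F_n(v_\alpha)|\le b^t/n+|\hat F_n(v_\alpha)-\alpha|$ w.p.1. The left side is the fraction of indices at which the indicators in $\hat\mu_n$ and $\tilde\mu_n$ differ. Therefore
\[
(1-\alpha)|\hat\mu_n-\tilde\mu_n|\le n^\epsilon\big(b^t/n+|\hat F_n(v_\alpha)-\alpha|\big)+\hat I_n(|g'|\ind\{|g'|>n^\epsilon\}).
\]
The last term has $L^2$ norm at most $\|g'\ind\{|g'|>n^\epsilon\}\|_2=O(1/n)$, and the result follows.
\end{proof}

\subsection{Smooth losses and an extrapolated estimator}

Let $\Phi$ be the standard normal distribution function, applied to vectors coordinatewise. Put $G=g_\theta\circ\Phi$, $\dot G=g'_\theta\circ\Phi$ and $\bm Z=\Phi^{-1}(\bm u)$, so that $L=G(\bm Z)$ and $L'=\dot G(\bm Z)$. Let $\cG$ be the set of $\psi\in C^\infty(\R^d)$ such that
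\begin{equation}\label{eq:growth}
|\partial^{\bm\kappa}\psi(\bm z)|\le C_{\bm\kappa,\eta}\,e^{\eta|\bm z|^2}\quad\text{for all multi-indices $\bm\kappa$ and all $\eta>0$}.
\end{equation}
This is the analogue, for derivatives of all orders, of the boundary growth condition with arbitrarily small rates. The set $\cG$ is closed under sums, products and differentiation.

\begin{definition}\label{def:adm}
Let $G\in\cG$, $v\in\R$ and $f=G-v$. We call $v$ \emph{admissible} if
\begin{equation}\label{eq:bs}
P(s)f^{s+1}=B(s)f^s\quad\text{on }\{f>0\},\text{ for all }s\in\R,
\end{equation}
for some monic polynomial $B$ whose roots are all negative rationals and some finite sum $P(s)=\sum_{k,\bm\kappa}s^kp_{k,\bm\kappa}(\bm z)\partial^{\bm\kappa}$ with $p_{k,\bm\kappa}\in\cG$.
\end{definition}

\begin{assumption}\label{as:smooth}
The functions $G$ and $\dot G$ belong to $\cG$, and $v_\alpha$ is admissible.
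\end{assumption}

Admissibility excludes very little, and it can be checked without finding $P$ or $B$. Put $\delta_v=|G-v|+|\nabla G|$, and call $v$ \emph{regular} if $\inf_{\bm z}e^{\eta|\bm z|^2}\delta_v(\bm z)>0$ for every $\eta>0$. The next result is proved in the Appendix.

\begin{proposition}\label{prop:adm}
Let $G\in\cG$.
\begin{enumerate}
\item[(a)] If $G$ is a polynomial, every $v$ is admissible.
\item[(b)] Suppose that $\liminf_{|\bm z|\to\infty}e^{\eta|\bm z|^2}\delta_v(\bm z)>0$ for every $\eta>0$, and that $G$ is real analytic near each zero of $\delta_v$. Then $v$ is admissible. In particular, regular values are admissible.
\item[(c)] The values that are not regular form a set of Hausdorff dimension zero. This set is finite if $G$ is definable in an o-minimal expansion of the real exponential field.
\end{enumerate}
\end{proposition}

In particular, if $G,\dot G\in\cG$ and $L$ has a density, then Assumption~\ref{as:smooth} holds for almost every $\alpha$.

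We now define the estimator. Fix a nondecreasing $W\in C^\infty(\R)$ with $W=0$ on $(-\infty,1]$ and $W=1$ on $[2,\infty)$. Put
\[
J=2+\lceil(\ln n)^{1/3}\rceil,\qquad r=n^{-1/(d+2)},\qquad h_j=r^{1/j}\quad(3\le j\le J).
\]
Define weights $\pi_k$ and extrapolated steps $W_j$ by
\begin{equation}\label{eq:Pi}
\Pi(x)=\prod_{p,q=1}^J\frac{2^{p/q}-x}{2^{p/q}-1}=\sum_{k=0}^{J^2}\pi_kx^k,\qquad
W_j(x)=\sum_{k=0}^{J^2}\pi_kW\Big(\frac{x}{2^kh_j}\Big),
\end{equation}
and let
\[
\hat S_j(y)=\frac1n\sum_{i=1}^nW_j(L_i-y),\qquad\hat H_j(y)=\frac1n\sum_{i=1}^nL_i'W_j(L_i-y).
\]
The estimator is computed in three steps.
\begin{enumerate}
\item For each $j$, check whether $\hat S_j(\vh-3r)>1-\alpha>\hat S_j(\vh+3r)$. If so, use bisection to find $\check v_j\in[\vh-3r,\vh+3r]$ with $|\hat S_j(\check v_j)-(1-\alpha)|\le1/n$. Otherwise set $\check v_j=\vh$.
\item Set $\mu_{n,j}=\hat H_j(\check v_j)/(1-\alpha)$.
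\item Let $\hat\jmath$ be the largest $j\in\{3,\dots,J\}$ such that $|\mu_{n,j}-\mu_{n,i}|\le n^{-1+1/i}$ for all $3\le i\le j$. Return $\check\mu_n=\mu_{n,\hat\jmath}$.
\end{enumerate}

Note that $\Pi(1)=1$. The absolute values of the coefficients of each factor of $\Pi$ sum to at most $1+2/(2^{1/J}-1)\le4J$. Hence, for fixed integers $N,l\ge0$,
\begin{equation}\label{eq:weights}
\sum_k|\pi_k|2^{Nk}\le(2^{N+2}J)^{J^2}=n^{o(1)},\qquad\|W_j^{(l)}\|_\infty\le n^{o(1)}h_j^{-l}.
\end{equation}
In particular, each bisection takes $O(\log n)$ steps, and $\check\mu_n$ needs $O(n(\log n)^2)$ evaluations of $W$.

\subsection{Stochastic bounds}

Assumptions~\ref{as:basic}, \ref{as:points} and \ref{as:smooth} are in force in this subsection, and $f=G-v_\alpha$. We first bound the quadrature error by a standard truncation; compare \cite{ouyang}. For fixed $A\ge2$, put $R_n=\sqrt{2A\ln n}$. Let $E_n$ be the event that the bound on $D_n^*$ holds and all the points $\Phi^{-1}(\bm u_i)$ lie in $[-R_n,R_n]^d$. A union bound gives $\Prob(E_n^c)\le2dn^{1-A}$.

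\begin{lemma}\label{lem:quad}
Let $\psi\in\cG$. On $E_n$, simultaneously for all $w\in C^\infty(\R)$,
\[
\Big|\frac1n\sum_{i=1}^n\psi(\Phi^{-1}(\bm u_i))w(L_i)-\E[\psi(\bm Z)w(L)]\Big|\le n^{-1+o(1)}\max_{0\le l\le d}\|w^{(l)}\|_\infty.
\]
\end{lemma}
\begin{proof}
Let $\chi(\bm z)=\prod_j(1-W(|z_j|-R_n+1))$ and $F=\chi\psi\,w(G)$. On $E_n$, inserting $\chi$ does not change the sum. It changes the expectation by at most $\|w\|_\infty\|\psi(\bm Z)\|_2(2dn^{-A})^{1/2}$. Now apply \eqref{eq:kh} to $F\circ\Phi^{-1}$. After a change of variables, the integral in \eqref{eq:kh} is $\int_{\R^d}|\partial_1\cdots\partial_dF|\,\mrd\bm z$. The function $F$ is supported in $[-R_n-1,R_n+1]^d$. The volume of this cube is $n^{o(1)}$, and by \eqref{eq:growth} so are the derivatives of $\chi$, $\psi$ and $G$ up to order $d$ on it. The product and chain rules finish the proof.
\end{proof}

\begin{lemma}\label{lem:density}
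There are $c_0,\eta_0>0$ such that $\Prob(y_1<L<y_2)\ge c_0(y_2-y_1)$ whenever $v_\alpha-\eta_0\le y_1<y_2\le v_\alpha+\eta_0$.
\end{lemma}
\begin{proof}
Since $\Prob(L<v_\alpha)=\alpha$ and $\Prob(L>v_\alpha)=1-\alpha$, there are $\eta_0>0$ and points $\bm z_\pm$ with $f(\bm z_-)<-\eta_0$ and $f(\bm z_+)>\eta_0$. Take a thin cylinder of segments parallel to $[\bm z_-,\bm z_+]$ whose endpoints satisfy the same inequalities. On this cylinder $G$ has a Lipschitz constant $C$, and the normal density is bounded below. Each segment meets $\{y_1<G<y_2\}$ in a set of length at least $(y_2-y_1)/C$. Integrate over the segments.
\end{proof}

\begin{lemma}\label{lem:expansion}
Let $\psi\in\cG$, let $w\in C^\infty(\R)$ have compact support in $(0,\infty)$, and put $T(\lambda)=\E[\psi(\bm Z)w(e^\lambda f(\bm Z))]$. For every integer $N\ge1$, there are a finite set $\mathcal A$ of positive rationals and polynomials $p_a$ such that
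\begin{equation}\label{eq:expansion}
T(\lambda)=\sum_{a\in\mathcal A}e^{-a\lambda}p_a(\lambda)+O(e^{-N\lambda}),\qquad\lambda\ge0.
\end{equation}
\end{lemma}
\begin{proof}
Let $Q(s)=\prod_{i=0}^NB(s+i)$, and write $P(s)P(s+1)\cdots P(s+N)=\sum_ks^kP_k$. The $P_k$ are differential operators with coefficients in $\cG$. Iterating \eqref{eq:bs} gives $\sum_ks^kP_kf^{s+N+1}=Q(s)f^s$. With $D=x\,\mrd/\mrd x$, this says that
\begin{equation}\label{eq:bsw}
\sum_kP_k\big[f^{N+1}(D^k\phi)(f)\big]=(Q(D)\phi)(f)\quad\text{on }\{f>0\}
\end{equation}
for $\phi(x)=x^s$, and hence for every polynomial $\phi$. At a point $\bm z$, both sides depend on $\phi$ only through finitely many derivatives at $f(\bm z)$. So \eqref{eq:bsw} holds for every smooth $\phi$.

Take $\phi(x)=w(e^\lambda x)$, for which $D^k\phi=\partial_\lambda^k\phi=(D^kw)(e^\lambda x)$. Both sides of \eqref{eq:bsw} vanish near $\{f\le0\}$, so the identity holds on $\R^d$. Multiply it by $\psi\varphi_d$, where $\varphi_d$ is the standard normal density, and integrate by parts. The formal adjoints satisfy $P_k^*(\psi\varphi_d)=\psi_k\varphi_d$ with $\psi_k\in\cG$, and there are no boundary terms by \eqref{eq:growth}. We obtain
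\[
Q(\partial_\lambda)T(\lambda)=\sum_k\int_{\R^d}\psi_kf^{N+1}(D^kw)(e^\lambda f)\varphi_d\,\mrd\bm z=O(e^{-(N+1)\lambda}),
\]
because the integrands vanish unless $0<f\le Ce^{-\lambda}$.

Fix an irrational $\nu\in(N,N+1)$. If $a$ is rational and $\zeta=O(e^{-\nu\lambda})$, then $(\partial_\lambda+a)y=\zeta$ has a solution $y=O(e^{-\nu\lambda})$. It is $\int_0^\lambda e^{-a(\lambda-x)}\zeta(x)\,\mrd x$ if $a>\nu$, and $-\int_\lambda^\infty e^{-a(\lambda-x)}\zeta(x)\,\mrd x$ if $a<\nu$. Applying this to each factor of $Q$ gives $y=O(e^{-\nu\lambda})$ with $Q(\partial_\lambda)(T-y)=0$. The roots of $Q$ are negative rationals, so $T-y$ is a sum of the form in \eqref{eq:expansion}.
\end{proof}

Let $S_j(y)=\E[W_j(L-y)]$ and $H_j(y)=\E[L'W_j(L-y)]$. The next lemma is the central step. It shows that extrapolation removes the bias at $v_\alpha$ but does not destroy the slope, although the weights alternate in sign.

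\begin{lemma}\label{lem:bias}
Fix $j\ge3$. As $n\to\infty$,
\[
|S_j(v_\alpha)-(1-\alpha)|+|H_j(v_\alpha)-(1-\alpha)\mu|=O(1/n).
\]
Moreover, there is $c_1>0$ such that $-S_j'(v_\alpha)\ge c_1$ for all large $n$.
\end{lemma}
\begin{proof}
Let $\Sh$ be the shift $(\Sh U)(\lambda)=U(\lambda-\ln2)$, and put $\lambda_n=\ln(1/h_j)=\ln n/(j(d+2))$. Note that $\lambda_n-J^2\ln2\to\infty$. For $\psi\in\{1,\dot G\}$, define $U(\lambda)=\E[\psi(\bm Z)W(e^\lambda f(\bm Z))]$. Then
\[
\E[\psi(\bm Z)W_j(L-v_\alpha)]=(\Pi(\Sh)U)(\lambda_n),\qquad U(\infty)=\E[\psi(\bm Z)\ind\{L>v_\alpha\}].
\]
Lemma~\ref{lem:expansion} applies to $U'$, with $w(x)=xW'(x)$ and $N=2j(d+2)$. Integrating over $[\lambda,\infty)$ shows that $U-U(\infty)$ also has an expansion of the form \eqref{eq:expansion}. For a polynomial $p_a$,
\[
(2^a-\Sh)\big[e^{-a\lambda}p_a(\lambda)\big]=2^ae^{-a\lambda}\big(p_a(\lambda)-p_a(\lambda-\ln2)\big),
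\]
so a high enough power of $2^a-\Sh$ annihilates this term. For each positive rational $a$, the number of factors in \eqref{eq:Pi} with $p/q=a$ tends to infinity with $J$. Thus, for large $n$, the operator $\Pi(\Sh)$ annihilates the whole finite sum, and it preserves constants. By \eqref{eq:weights}, the remainder contributes at most $n^{o(1)}h_j^N=n^{-2+o(1)}$. This proves the first claim.

For the second claim, put $V(\lambda)=e^\lambda\E[W'(e^\lambda f(\bm Z))]$, so that $-S_j'(v_\alpha)=(\Pi(\Sh)V)(\lambda_n)$. Since $W'$ is a probability density on $[1,2]$, Lemma~\ref{lem:density} gives $V(\lambda)\ge c_0$ for large $\lambda$. By Lemma~\ref{lem:expansion} with $N=2$,
\[
V(\lambda)=\sum_ae^{(1-a)\lambda}p_a(\lambda)+O(e^{-\lambda}).
\]
The lower bound on $V$ forces some $p_a$ to be nonzero. For the smallest such $a$, it also forces $\beta:=1-a\ge0$ and a positive leading coefficient of $p_a$. Hence $V=V_0+O(e^{(\beta-\gamma)\lambda})$ for some $\gamma>0$, where $V_0(\lambda)=e^{\beta\lambda}p_a(\lambda)$.

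There is $\lambda_0$ beyond which $p_a$ and all its derivatives are nonnegative. Since $\beta\ge0$, the same is true of $V_0$. The backward differences $(1-\Sh)^kV_0(\lambda_n)$ with $k\le J^2$ are therefore nonnegative once $\lambda_n-J^2\ln2\ge\lambda_0$. Now
\[
\Pi(\Sh)=\prod_{p,q=1}^J\Big(1+\frac{1-\Sh}{2^{p/q}-1}\Big)
\]
is the identity plus a nonnegative combination of such differences. So $(\Pi(\Sh)V_0)(\lambda_n)\ge V_0(\lambda_n)$. Applying \eqref{eq:weights} to $V-V_0$, we conclude that
\[
-S_j'(v_\alpha)\ge e^{\beta\lambda_n}\big(p_a(\lambda_n)-n^{o(1)}h_j^\gamma\big),
\]
which is bounded below by a positive constant for large $n$.
\end{proof}

\begin{theorem}[Extrapolated estimator]\label{thm:main}
Suppose that Assumptions~\ref{as:basic}, \ref{as:points} and \ref{as:smooth} hold. Then, for every $1\le p<\infty$ and every $\epsilon>0$,
\[
\|\check\mu_n-c'_\alpha(\theta)\|_p=O(n^{-1+\epsilon}).
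\]
Moreover, w.p.1, $|\check\mu_n-c'_\alpha(\theta)|=O(n^{-1+\epsilon})$ for every $\epsilon>0$.
\end{theorem}
\begin{proof}
Take $A=2p+1$ in the definition of $E_n$, and fix an integer $k\ge\max(3,1/\epsilon)$. We first work on $E_n$. All statements hold for $n$ above a deterministic threshold.

We begin with the sample quantile. Lemma~\ref{lem:quad} with $\psi=1$ and $w(x)=W((x-y)/r)$ has error at most $n^{-1+o(1)}r^{-d}=n^{o(1)}r^2=o(r)$. Also $\ind\{x>y+2r\}\le w(x)\le\ind\{x>y+r\}$. Taking $y=v_\alpha$ and $y=v_\alpha-3r$, and using Lemma~\ref{lem:density}, we get
\begin{align*}
1-\hat F_n(v_\alpha+2r)&\le\Prob(L>v_\alpha+r)+o(r)<1-\alpha,\\
1-\hat F_n(v_\alpha-2r)&\ge\Prob(L>v_\alpha-r)-o(r)>1-\alpha.
\end{align*}
Hence $|\vh-v_\alpha|\le2r$.

Next fix $j\in\{3,\dots,k\}$. Lemma~\ref{lem:quad} and \eqref{eq:weights} give
\begin{equation}\label{eq:unif}
\sup_y|\hat S_j(y)-S_j(y)|+\sup_y|\hat H_j(y)-H_j(y)|\le n^{-1+o(1)}h_j^{-d}=o(r).
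\end{equation}
By \eqref{eq:weights} we also have $r\|S_j''\|_\infty\le n^{o(1)}r^{1-2/j}\to0$. Lemma~\ref{lem:bias} then shows that
\begin{equation}\label{eq:slope}
-S_j'(y)\ge c_1/2\quad\text{for }|y-v_\alpha|\le5r.
\end{equation}
The points $\vh\pm3r$ lie on opposite sides of $v_\alpha$, at distances between $r$ and $5r$ from it. By \eqref{eq:unif}, \eqref{eq:slope} and Lemma~\ref{lem:bias}, the check in Step 1 succeeds, and
\[
\frac{c_1}2|\check v_j-v_\alpha|\le|S_j(\check v_j)-S_j(v_\alpha)|\le n^{-1+o(1)}h_j^{-d}.
\]
Since $\|H_j'\|_\infty\le n^{o(1)}h_j^{-1}$, it follows that
\begin{align*}
(1-\alpha)|\mu_{n,j}-\mu|&\le|\hat H_j(\check v_j)-H_j(\check v_j)|+|H_j(\check v_j)-H_j(v_\alpha)|+|H_j(v_\alpha)-(1-\alpha)\mu|\\
&\le n^{-1+o(1)}h_j^{-d-1}.
\end{align*}
As $h_j^{-d-1}=n^{(d+1)/((d+2)j)}$, we obtain $|\mu_{n,j}-\mu|\le\frac12n^{-1+1/j}$ for $3\le j\le k$.

The index $k$ therefore passes the test in Step 3, and $\hat\jmath\ge k$. The test for $\hat\jmath$ gives $|\check\mu_n-\mu_{n,k}|\le n^{-1+1/k}$. Thus
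\begin{equation}\label{eq:good}
|\check\mu_n-\mu|\le\tfrac32n^{-1+1/k}\quad\text{on }E_n.
\end{equation}

On the whole sample space, \eqref{eq:weights} gives $|\check\mu_n|\le n^{-1+o(1)}\sum_i|L_i'|$, so $\|\check\mu_n-\mu\|_{2p}\le n^{o(1)}$. Since $\Prob(E_n^c)\le2dn^{-2p}$, the Cauchy--Schwarz inequality gives $\|(\check\mu_n-\mu)\ind_{E_n^c}\|_p\le n^{-1+o(1)}$. This proves the first claim. The second follows from \eqref{eq:good} and the Borel--Cantelli lemma.
\end{proof}

\begin{remark}
The choice $L(\theta)=\theta L$ at $\theta=1$ gives $\mu=c_\alpha$. So CVaR itself can be estimated with error $O(n^{-1+\epsilon})$ under the same conditions. This may be compared with the root mean squared error $O(n^{-1/2-1/(4d-2)+\epsilon})$ proved for the empirical CVaR by \cite{hewang2021}.
\end{remark}

\subsection{Lower bounds}

The exponents in Theorems~\ref{thm:plain} and \ref{thm:main} are sharp in the following sense. The proof is in the Appendix.

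\begin{theorem}[Sharpness]\label{thm:lower}
Let $d\ge2$. The following statements hold for all large $n$.
\begin{enumerate}
\item[(a)] Fix $\alpha$. For every randomized algorithm that evaluates $(g_\theta,g'_\theta)$ at no more than $n$ adaptively chosen points, there is a model on which its mean error is at least $cn^{-1/2-1/(2d)}$. The model satisfies the hypotheses of \citet[Theorem 3.13]{he2022}, with $g'_\theta(\bm u)=u_1$ and with the surface area of $\Omega$ bounded by a constant depending only on $d$.
\item[(b)] For each base $b$, there are a fixed model and a level $\alpha$ satisfying Assumptions~\ref{as:basic}, \ref{as:rough} and \ref{as:smooth} such that $\|\hat\mu_n-c'_\alpha(\theta)\|_2\ge cn^{-1/2-1/(2d)}$ for every scrambled $(t,m,d)$-net in base $b$.
\item[(c)] Fix $\alpha$ and $\epsilon>0$. Consider the models $L(\theta)=Z_1+\theta W(Z_1-x+1)$ at $\theta=0$, for $0\le x\le\infty$. They satisfy Assumption~\ref{as:smooth} with constants independent of $x$. Every estimator based on $n$ marginally uniform points and the observations at them has mean error at least $n^{-1-\epsilon}$ on one of these models.
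\end{enumerate}
\end{theorem}

\section{Examples}\label{sec:examples}

We check the assumptions for the models of \citet[Section 4]{he2022} and for some extensions. In each case $G$ is real analytic, and we assume that it is not constant, so $L$ has no atoms. The Lipschitz condition in Assumption~\ref{as:basic} holds on a small interval $\Theta$, because there $|L'(\theta)|\le Ce^{C|\bm Z|}$.

\subsection{Single and Multiple Assets}

At the risk horizon $\tau$, let the asset prices be
\[
S^i_\tau=S_0^i\exp\{(\mu_i-\sigma_i^2/2)\tau+\sigma_i\sqrt\tau(\bm A\bm z)_i\},\qquad i=1,\dots,d,
\]
where $\sigma_i>0$ and $\bm A\bm A^\top$ is a nonsingular correlation matrix. Consider a portfolio of European calls and puts on these assets, maturing after $\tau$ and valued by the Black--Scholes formula. The parameter $\theta$ may be an initial price, a drift, a volatility, the interest rate or a position. Both $G$ and $\dot G$ are polynomials in $\bm z$ and in the values of $\exp$, $\Phi$ and $\Phi'$ at affine functions of $\bm z$. Hence they belong to $\cG$.

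\textbf{Case 1.} Suppose that all positions are long. Option prices are convex in the asset price, so $L=\Psi(\bm S_\tau)$ with $\Psi$ concave. Since $\Prob(L>v_\alpha)>0$, there is $\bm S^*$ with $\Psi(\bm S^*)=v_\alpha+2\gamma$ for some $\gamma>0$. Wherever $|G-v_\alpha|\le\gamma$, concavity gives $\gamma\le|\nabla\Psi(\bm S_\tau)||\bm S^*-\bm S_\tau|$. By the chain rule,
\[
|\nabla G(\bm z)|\ge\frac{c\gamma\min_iS_\tau^i}{|\bm S^*-\bm S_\tau|}\ge c'e^{-C|\bm z|}
\]
at such points. So $v_\alpha$ is regular, and Theorem~\ref{thm:main} applies for \emph{every} $\alpha\in(0,1)$. This covers the single put and Portfolios A and B of \cite{he2022}. For these two portfolios $d=10$. The exponent proved there is about $0.526$, the exponent $1/2+1/(2d)$ is $0.55$, and Theorem~\ref{thm:main} gives $1-\epsilon$. Note that the loss of Portfolio A, a sum of independent straddles, is not monotone in any coordinate.

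\textbf{Case 2.} Suppose that the positions have arbitrary signs. The real field expanded by all Pfaffian functions defined on whole Euclidean spaces is o-minimal \citep{wilkie}. Both $\exp$ and $\Phi$ are such functions, so $G$ is definable in this structure. By Proposition~\ref{prop:adm}, only finitely many values are not admissible. Since $L$ has no atoms, $\alpha\mapsto v_\alpha$ is injective. Theorem~\ref{thm:main} thus applies for all but finitely many $\alpha$.

\subsection{Delta-Gamma Approximation}

Let $L=a_0+\bm a^\top\Delta S+\Delta S^\top\bm A\Delta S$, where $\Delta S=\bm\mu+\bm C\bm Z$ and the coefficients depend smoothly on $\theta$. Then $G$ and $\dot G$ are polynomials, and Theorem~\ref{thm:main} applies for every $\alpha$ by Proposition~\ref{prop:adm}(a). The matrix $\bm A$ need not be positive definite, and terms of higher degree may be added. For example, $L=Z_1Z_2$ with $\alpha=1/2$ is covered, although its density is infinite at the VaR.

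\section{Conclusion}\label{sec:concl}

Under the conditions of \cite{he2022}, the optimal error exponent for CVaR sensitivity is $1/2+1/(2d)$. When the loss is smooth and the VaR is admissible, a reweighting of the same RQMC observations raises the exponent to $1$, up to an arbitrarily small loss, in every dimension. These results are asymptotic. The implied constants depend on $d$, the weights in \eqref{eq:Pi} are very large at practical sample sizes, and we have not tested the estimator numerically. At a regular value only integer exponents occur in \eqref{eq:expansion}, so far fewer factors are needed in \eqref{eq:Pi}. How to tune such a reduced estimator for moderate $n$ remains to be studied.

\section{Appendix}

We use the following two published results.

\begin{proposition}[\citealp{bernstein,bjork,kashiwara}]\label{prop:bs}
Let $f$ be real analytic near $\bm z_0$. There are a monic polynomial $B$ with only negative rational roots and a differential operator $P(s)$, polynomial in $s$ with analytic coefficients, such that \eqref{eq:bs} holds near $\bm z_0$. If $f$ is a polynomial, the same is true on $\R^d$ with polynomial coefficients.
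\end{proposition}

This is usually stated over $\mathbb C$. Taking real parts of the coefficients gives the form above.

\begin{proposition}[\citealp{yomdin,yomdincomte}]\label{prop:yomdin}
Let $q$ be a polynomial of degree at most $k$ on $\R^d$, let $U$ be a ball of radius at most $1$, and let $\gamma>0$. The set $\{q(\bm z):\bm z\in U,\ |\nabla q(\bm z)|\le\gamma\}$ can be covered by $C(k,d)$ intervals of length $\gamma$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:adm}]
Part (a) is contained in Proposition~\ref{prop:bs}.

(b) Let $f=G-v$. The zero set $\mathcal K$ of $\delta_v$ is compact. Outside $\mathcal K$, equation \eqref{eq:bs} holds with
\[
B_0(s)=s+1,\qquad P_0(s)=\frac{(s+1)f+\nabla f\cdot\nabla}{f^2+|\nabla f|^2}.
\]
Cover $\mathcal K$ by finitely many open sets $U_i$, $i\ge1$, on which Proposition~\ref{prop:bs} gives pairs $(B_i,P_i)$. Choose $\chi_i\in C_c^\infty(U_i)$ with $\sum_{i\ge1}\chi_i=1$ near $\mathcal K$, and put $\chi_0=1-\sum_{i\ge1}\chi_i$. On the support of $\chi_0$ we have $\delta_v\ge c_\eta e^{-\eta|\bm z|^2}$ for every $\eta>0$. By the quotient rule, $\chi_0/(f^2+|\nabla f|^2)\in\cG$. Thus $B=\prod_{i\ge0}B_i$ and $P=\sum_{i\ge0}\chi_i(B/B_i)P_i$ satisfy Definition~\ref{def:adm}.

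(c) Fix $\eta>0$. For integers $R\ge1$, put $\gamma_R=e^{-\eta(R-1)^2}$ and $Y_R=\{v:\min_{|\bm z|\le R}\delta_v(\bm z)\le\gamma_R\}$. Suppose that $\inf_{\bm z}e^{\eta|\bm z|^2}\delta_v(\bm z)=0$. Then either $\delta_v$ has a zero, or $\delta_v(\bm z)\le e^{-\eta|\bm z|^2}$ along an unbounded sequence. In both cases $v\in Y_R$ for infinitely many $R$.

Fix $k\ge1$, and cover $\{|\bm z|\le R\}$ by $O(R^d\gamma_R^{-2d/k})$ balls of radius $\gamma_R^{2/k}$. On each ball, the Taylor polynomial $q$ of $G$ of degree $k$ satisfies, by \eqref{eq:growth},
\[
|G-q|+|\nabla G-\nabla q|\le C\gamma_R^2e^{\eta(R+2)^2/2}\le\gamma_R
\]
for large $R$. So each $v\in Y_R$ is within $2\gamma_R$ of a value $q(\bm z)$ with $|\nabla q(\bm z)|\le2\gamma_R$. By Proposition~\ref{prop:yomdin}, $Y_R$ is covered by $O(R^d\gamma_R^{-2d/k})$ intervals of length $6\gamma_R$. The series $\sum_RR^d\gamma_R^{\sigma-2d/k}$ converges for $\sigma>2d/k$. Hence $\limsup_RY_R$ has Hausdorff dimension at most $2d/k$. Let $k\to\infty$, and take the union over $\eta=1,1/2,1/3,\dots$.

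If $G$ is definable, so is the set of values that are not regular. By o-minimality this set is a finite union of points and intervals. It has dimension zero, so it is finite.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(a) We use Bakhvalov's method of averaging over inputs \citep[see][]{novak}. Let $\Omega_0=\{u_1<1-\alpha\}$. Inside $(0,1)^d$, fix a closed cube in $\Omega_0$ and a translate of it in $\{u_1>1-\alpha\}$. Split each into $N$ equal subcubes, with $2n\le N\le Cn$. For $\bm\omega\in\{0,1\}^N$, form $\Omega_{\bm\omega}$ from $\Omega_0$ by replacing the $i$th subcube with its translate whenever $\omega_i=1$. For $|\theta|<1/2$, put
\[
g_\theta(\bm u)=u_1+\dots+u_d+\theta u_1+(d+1)\ind\{\bm u\in\Omega_{\bm\omega}\}.
\]
Then $v_\alpha(\theta)=d+\theta$ and $\Omega=\Omega_{\bm\omega}$. The set $\Omega$ is a finite union of boxes, and $g_\theta$ is piecewise linear with positive slope in each variable. So He's hypotheses hold. Moreover $\mu=\mu_0+c_2|\bm\omega|/N\in[0,1]$, where $|\bm\omega|=\sum_i\omega_i$, and $\mu_0$ and $c_2>0$ are constants.

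Let the $\omega_i$ be independent Bernoulli variables with mean $N^{-1/d}$. An evaluation reveals at most one of them. Given the random choices and the observations of the algorithm, the sum of the unrevealed $\omega_i$ is binomial with at least $N/2$ trials. Its variance is of order $N^{1-1/d}\to\infty$, so its mean distance from any number is at least $cN^{1/2-1/(2d)}$. The mean error, averaged over $\bm\omega$, is thus at least $cN^{-1/2-1/(2d)}$. We may assume that the output lies in $[0,1]$. The event $|\bm\omega|>2N^{1-1/d}$ has probability at most $\exp(-N^{1-1/d}/3)$, so it can be discarded. For all other $\bm\omega$, the surface area of $\Omega_{\bm\omega}$ is at most $2d+4d|\bm\omega|N^{-1+1/d}\le10d$.

(b) Put $\beta=1/(b+1)$, $N=2d+1$ and
\[
q(\bm z)=\beta-\sum_j\Phi(z_j),\qquad G(\bm z)=(|\bm z|^2-1/25)^Nq(\bm z).
\]
Since $q<0$ for $|\bm z|\le1/4$, we have $\{G>0\}=\{|\bm z|<1/5\}\cup\{q>0\}$. Let $\alpha=\Prob(G(\bm Z)\le0)$, so that $v_\alpha=0$. Take a smooth $\psi$ with $0\le\psi\le1$ that equals $1$ near a point of $\{q=0\}$ and is supported in a small closed cube on which $\partial_1G\ne0$. The model is $L(\theta)=G(\bm Z)+\theta\psi(\bm Z)$ at $\theta=0$.

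The function $G$ is analytic and is not constant on any axis-parallel line. The set $\Omega$ is the union of a simplex and the smooth image of a ball. So Assumptions~\ref{as:basic} and \ref{as:rough} hold. If $|q|\le\beta/2$, then some $\Phi(z_j)$ lies in $[\beta/(2d),1/2]$. Hence $|q|+|\nabla q|\ge c$ everywhere. For large $|\bm z|$, the polynomial factor of $G$ exceeds both $1$ and the norm of its own gradient, so $2|G|+|\nabla G|\ge c$. Assumption~\ref{as:smooth} follows from Proposition~\ref{prop:adm}(b).

We first show that estimating the VaR has a negligible effect. Each $b$-adic cube of side $\rho$ holds exactly $n\rho^d$ points. A set whose boundary meets $O(\rho^{1-d})$ of these cubes therefore has empirical measure within $O(\rho)$ of its volume. This applies to $\Omega$ and, uniformly in $\eta\le1/20$, to the images of the shells $\{1/5-\eta<|\bm z|<1/5\}$ and $\{1/5<|\bm z|<1/5+\eta\}$. Each shell has probability at least $c\eta$. We have $0<G\le d\eta^N$ on the first and $-d\eta^N\le G<0$ on the second. With $\eta=C\rho$ and $C$ large, it follows that $\hat F_n(-2d\eta^N)<\alpha<\hat F_n(d\eta^N)$. So $|\vh|\le2d\eta^N=O(n^{-2})$. Since $\partial_1G\ne0$ on the cube supporting $\psi$,
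\begin{equation}\label{eq:gap}
(1-\alpha)\|\hat\mu_n-\tilde\mu_n\|_2\le\|\psi(\bm Z)\ind\{|G(\bm Z)|\le2d\eta^N\}\|_2=O(1/n).
\end{equation}

It remains to bound $\Var(\hat I_n(F))$ from below, where $F=g'_\theta\ind_\Omega$. On an open set $O$ that meets the hyperplane $\sum_ju_j=\beta$, we have $F=\ind\{\sum_ju_j<\beta\}$. Let $k$ be the least integer with $b^{kd}\ge2n$, so that $kd\le m+d$. The number of points in a $b$-adic cube of side $b^{-k}$ is an integer with mean $nb^{-kd}\le1/2$, so its variance is at least $nb^{-kd}/2$. Applying Proposition~\ref{prop:owen} to the indicator of this cube, we find $\bm\ell$ with $\max_j\ell_j\le k$ and $\Gamma_{\bm\ell}\ge1/2$. Then $\sum_j\ell_j>m-t$, and so $k-d-t\le\ell_j\le k$ for all $j$. We may assume that $\ell_1$ is the largest entry.

Consider the $b$-adic boxes in $O$ with sides $b^{1-\ell_j}$ whose lower corner has coordinate sum $b^{1-\ell_1}\lfloor\beta b^{\ell_1-1}\rfloor$. There are at least $cb^{k(d-1)}$ of them, because the last $d-1$ coordinates of the corner may be any grid values in a fixed open set. On such a box, use the coordinates $\bm x=b^{\ell_1}(\bm u-\text{corner})$. As $b\equiv-1\pmod{b+1}$, we have $F=\ind\{\sum_jx_j<\gamma\}$ with $\gamma\in\{1-\beta,\,b-1+\beta\}$.

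Split each side of the box into $b$ equal parts. Let $\chi$ be the product over $j$ of the indicator of the first part minus that of the last part. Then $\Delta_{\bm\ell}\chi=\chi$. Also $\chi=1$ for $\bm x\in[0,1)^d$, and $\chi\ge0$ unless some $x_j\ge b-1$. Hence
\[
\int F\chi\,\mrd\bm x\ge\frac{(1-\beta)^d-d\beta^d}{d!}=\frac{(b^d-d)\beta^d}{d!}>0.
\]
In the original coordinates, $I(F\chi)\ge cb^{-kd}$ and $\|\chi\|_2^2\le Cb^{-kd}$. The boxes are disjoint, so Bessel's inequality gives $\|\Delta_{\bm\ell}F\|_2^2\ge cb^{-k}$. By Proposition~\ref{prop:owen}, $\Var(\tilde\mu_n)\ge cn^{-1-1/d}$. Together with \eqref{eq:gap} and $d\ge2$, this proves (b).

(c) Choose $x$ with $\Prob(Z_1>x)=1/(2n)$, and compare this model with the one for $x=\infty$, in which $L'=0$. With probability at least $1/2$, no sample point has $Z_1>x$, and the two models give the same data. For large $n$, their sensitivities differ by at least $\Prob(Z_1>x+1)$. This exceeds $4n^{-1-\epsilon}$, because $x\sim\sqrt{2\ln n}$. The two mean errors therefore sum to at least $2n^{-1-\epsilon}$.
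\end{proof}

\end{document}
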